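# List-decodable PCA in fully polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract.** List-decodable PCA asks for a short list of subspaces, one of which fits an unknown fraction $\alpha$ of a data set whose other points are arbitrary. Known algorithms need superpolynomial time, or lose a power of $1/\alpha$ in accuracy or dimension, or restrict the outliers. We give a deterministic algorithm, analyzed through affinity as in robust subspace clustering [*Ann. Statist.* **42** (2014) 669–699], whose running time is a fixed polynomial. For log-concave inliers with any covariance, it returns $\alpha^{-1-o(1)}$ subspaces of dimension $d\,\varepsilon^{-2}\alpha^{-o(1)}$. One of them has reconstruction error within a factor $1+\varepsilon$ of the best rank-$d$ error, up to an arbitrarily small tolerance. The list size and the dimension are both optimal up to factors $\alpha^{-o(1)}$. We also prove that some increase in dimension is unavoidable.

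## 1. Introduction

### 1.1. Motivation

A large data set often contains a small group of observations with a low-dimensional structure of its own. A rare cell type in a tissue sample is an example. Principal component analysis (PCA) of the whole sample ignores such a group, and so do robust methods that need a clean majority. Since several groups may be present, the natural goal is a list of candidate subspaces [7].

What is possible depends on the fraction $\alpha$ of points in the group, called the inliers. When they lie exactly on a $d$-dimensional subspace of $\mathbb R^n$, Hardt and Moitra [13] recover it for $\alpha>d/n$ under a general position assumption. They also give evidence that smaller fractions are hard in the worst case. Later work goes below $d/n$ at a price:

- the outliers are random or randomly perturbed [3, 22];
- the running time is $n^{\mathrm{poly}(1/\alpha)}$ [2, 16]; or
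- the error grows like a power of $1/\alpha$ [2, 9, 21].

This leaves open whether the PCA of a tiny minority can be computed in time polynomial in both $n$ and $1/\alpha$, against arbitrary outliers, without losing a power of $1/\alpha$.

We show that it can. Our analysis adapts the notion of affinity used for the clustering method of Soltanolkotabi, Elhamifar and Candès [23]. They regress each point on the others, with a penalty tuned by the optimal value of a first regression, and they prove that low *affinity* rules out false links. An adversary can violate any affinity condition. Our observation is that an outlier with high affinity is as useful as an inlier, because it links to nearly all the inliers.

### 1.2. Problem formulation and model

We observe $y_1,\dots,y_N\in\mathbb R^n$. An unknown set $\mathcal I$ of $m\ge\alpha N$ indices marks the inliers, where $\alpha\le1/2$. The inliers are independent draws from a law with second moment matrix $\Sigma$, whose eigenvalues are $\lambda_1\ge\dots\ge\lambda_n$. The other points are chosen by an adversary who sees the inliers.

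The risk of a subspace $W$, with orthogonal projector $P_W$, and the optimal rank-$d$ risk are
$$R(W)=\operatorname{tr}\big((I-P_W)\Sigma\big)=\mathbb E\operatorname{dist}^2(y,W),\qquad R_d=\sum_{k>d}\lambda_k .$$
We want a short list containing some $W$ with $R(W)$ close to $R_d$. We call $\dim W/d$ the *inflation*. Affine PCA is covered by replacing $d$ with $d+1$. Throughout,
$$L=\lceil\log_2(4/\alpha)\rceil,\qquad \|v\|_\Sigma=(v^T\Sigma v)^{1/2}.$$

**Definition 1.1.** Let $\kappa\ge1$. The law of $y$ is *$\kappa$-regular* if, for all $v\in\mathbb R^n$ and $t\in(0,1)$,
$$\mathbb P\{|\langle v,y\rangle|<(t/\kappa)^\kappa\|v\|_\Sigma\}\le t,\qquad \mathbb P\{|\langle v,y\rangle|>(\kappa\log(e/t))^\kappa\|v\|_\Sigma\}\le t .$$

A nonzero polynomial $f$ of degree $q$ in a log-concave random vector obeys $\mathbb P\{|f|\le t\|f\|_{L_2}\}\le Cqt^{1/q}$ and $\|f\|_{L_p}\le(Cp)^q\|f\|_{L_2}$ for $p\ge2$ [6]. Hence every degree-$q$ polynomial image of a log-concave vector is $O(q)$-regular. Likewise, every law with log-concave one-dimensional marginals is $O(1)$-regular. This includes all Gaussians, and the noisy clusters of [23] in dimension at least three. We assume no spectral gap, no bound on the condition number and no bound on the noise level.

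### 1.3. What makes list decoding hard?

#### 1.3.1. Decoys

Suppose the data consist of $\lfloor1/\alpha\rfloor$ equal Gaussian clusters, isotropic on mutually orthogonal $d$-dimensional subspaces. Any cluster could be the inliers. A subspace $W$ captures half the variance of at most $2\dim W/d$ clusters. Therefore
$$(\text{list size})\times(\text{inflation})\ge\tfrac12\lfloor1/\alpha\rfloor. \tag{1.1}$$

#### 1.3.2. Spiky inliers

Some assumption on the inliers is necessary. Let the data be the $n$ coordinate vectors and let $\alpha=d/n$. Any $d$ of them could be the inliers. Covering all these choices by subspaces of dimension at most $n/2$ takes at least $2^d$ subspaces. So, for general inliers and large $d$, a polynomial list forces inflation of order $1/\alpha$.

## 2. List-decodable PCA: Methods and concepts

This section describes the algorithm informally. Precise statements are in Section 3.

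The inputs are the data, $\alpha$, $d$, an accuracy $\varepsilon\in(0,1]$, a tolerance $\sigma>0$, a trade-off parameter $\gamma>0$ and a regularity parameter $B\ge100L$. Set
$$\eta=\frac1{100L},\qquad J=\Big\lceil\frac{\log L}{\log(1+\gamma)}\Big\rceil,\qquad \delta=\frac{\varepsilon}{3\sqrt d}.$$
For $\ell=0,\dots,J$, define thresholds and densities
$$\theta_\ell=\delta B^{-8-9(J-\ell)},\qquad p_\ell=\max\{2^{-(1+\gamma)^\ell},\,\alpha/4\}.$$
Thus $p_0=1/2$ and $p_J=\alpha/4$. Finally, let
$$r=B^{10}/\theta_0^2=9\,d\,\varepsilon^{-2}B^{26+18J}. \tag{2.1}$$

### 2.1. Self-regression with data-driven regularization

Fix a set $T$ of indices and weights $w_j>0$. We regress each point of $T$ on all of them:
$$c_i=\min_\beta\ \Big\|y_i-\sum_{j\in T}\beta_jy_j\Big\|^2+\sum_{j\in T}\frac{\beta_j^2}{w_j}.$$
With
$$M=\Big(I+\sum_{j\in T}w_jy_jy_j^T\Big)^{-1},$$
the optimal value is $c_i=y_i^TMy_i$, the residual is $My_i$, and the coefficients are $\beta_j=w_jy_j^TMy_i$. Put $\omega_i=(\sigma^2+c_i)^{1/2}$.

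As in the two-step procedure of [23], the optimal values determine the penalties. Here the penalty is quadratic and the tuning is repeated until it stabilizes.

**Algorithm 1** (Self-regression on $T$)

1. Set $w_j=r/\big(|T|(\sigma^2+\|y_j\|^2)\big)$ for $j\in T$.
2. While some $j$ has $w_j\omega_j^2<r/|T|$, double $w_j$ and update $M$ and all the $\omega_i$.
3. Return the similarities $s_{ij}=|y_i^TMy_j|/(\omega_i\omega_j)$, and the span $W_T$ of the eigenvectors of $M$ with eigenvalue at most $1/2$.

The *discoveries* of $i$ at level $\ell$ are
$$D_\ell(i)=\{j\in T:s_{ij}\ge\theta_\ell\}.$$
The tuning ensures that no point discovers more than half of $T$, whatever the outliers are.

### 2.2. Affinity as a dichotomy

We measure the affinity of a point with the inliers by the variance of the inliers along its residual. A point of low affinity discovers almost no inliers. A point of high affinity discovers almost all of them. These two facts play the roles of the two main theorems of [23].

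The gap between "low" and "high" is one level. So if any point, inlier or not, discovers a noticeable number of inliers at level $\ell$, it discovers nearly all of them at level $\ell-1$. Passing to those discoveries keeps the inliers and at least halves $T$. Moreover, a point of high affinity exists unless $W_T$ is already accurate.

### 2.3. A ladder of thresholds

We cannot tell which points have high affinity. Guessing an inlier at each of the $L$ halvings would cost $\alpha^{-\Theta(L)}$. Instead we cover $T$ greedily, starting at the lowest threshold. The higher the level, the more branches are created, but the smaller each branch is.

**Algorithm 2** (List-decodable PCA)

Start with $T=\{1,\dots,N\}$, and process a set $T$ as follows.

1. Run Algorithm 1 on $T$ and add $W_T$ to the list. Set $U=T$.
2. For $\ell=1,\dots,J$, and while some $i\in T$ has $|D_\ell(i)\cap U|>p_\ell|T|$:
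   - call $i$ a *pivot* of level $\ell$;
   - create the *child* $D_{\ell-1}(i)\cap U$;
   - remove $D_\ell(i)$ from $U$.
3. Process every child that has at least $\alpha N/2$ elements.

## 3. Theoretical results

The analysis is deterministic. Suppose the inliers can be written $y_j=x_j+z_j$, $j\in\mathcal I$, and let $\Sigma$ be any positive semidefinite matrix. We use three conditions.

- *Spread condition.* For every $v$, at most $\eta m$ inliers have $|\langle v,x_j\rangle|<\|v\|_\Sigma/B$.
- *Tail condition.* For every $v$, at most $\alpha\eta m$ inliers have $|\langle v,x_j\rangle|>B\|v\|_\Sigma$.
- *Remainder condition.* At most $\eta m$ inliers have $\|z_j\|>B\sigma$, and the $z_j$ obey the tail condition with $(\sigma^2/r)I$ in place of $\Sigma$.

One may always take $z_j=0$. The remainder serves to make the sample size independent of $n$. All proofs are in the Supplement.

### 3.1. Main results

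**Theorem 3.1** (Short list). *For any data, Algorithm 2 returns at most $L(2/\alpha)^{1+\gamma}$ subspaces, each of dimension at most $4r$. Each subspace costs one eigendecomposition and $\mathrm{poly}(N,n,1/\alpha,J)\cdot\log(2+\max_j\|y_j\|/\sigma)$ arithmetic operations.*

**Theorem 3.2** (Accurate list). *If the three conditions hold, then for every choice of outliers the list contains a subspace $W$ with*
$$R(W)\le(1+\varepsilon)R_d+\varepsilon\sigma^2. \tag{3.1}$$

**Theorem 3.3** (Random inliers). *Let the inliers be independent draws from a $\kappa$-regular law, and take $B=(400\kappa L)^\kappa$. For a sufficiently large numerical constant $C$, assume one of the following:*

1. *$m\ge CnL^2/\alpha$;*
2. *$\sigma^2\ge R_d$ and $m\ge CrL^2/\alpha^2$.*

*Then, with probability at least $1-\alpha^{2d}$, for every choice of outliers the list contains a subspace obeying (3.1).*

In case 1 the tolerance $\sigma$ can be exponentially small at polynomial cost, and the noise level need not be known. In case 2 the sample size is linear in $d$ and does not involve $n$. The guarantee is then a relative one whenever $R_d$ is known up to a constant factor.

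For fixed $\kappa$ and $\varepsilon$, formula (2.1) gives inflation $L^{O(J)}$. Three choices of $\gamma$ are worth recording.

| Choice of $\gamma$ | List size | Inflation | Time |
|---|---|---|---|
| $1/\log L$ | $\alpha^{-1-o(1)}$ | $\exp O\big((\log\log\frac1\alpha)^3\big)$ | polynomial |
| $1$ | $O(L\alpha^{-2})$ | $\exp O\big((\log\log\frac1\alpha)^2\big)$ | polynomial |
| $L^{1/k}-1$, $k$ a fixed integer | $\exp O(L^{1+1/k})$ | $(\log\frac1\alpha)^{O(k)}$ | quasi-polynomial |

In the first row the inflation is $\alpha^{-o(1)}$, so by (1.1) the list size is optimal up to $\alpha^{-o(1)}$. In the second row, when $n/d$ is large, the output has dimension $o(n)$ as long as
$$\alpha\ge\exp\big(-\exp(c\sqrt{\log(n/d)})\big)$$
for a constant $c>0$. This should be compared with the threshold $\alpha>d/n$ of [13].

The algorithm never refers to $\mathcal I$, so a single run serves every group of at least $\alpha N$ points that meets the conditions. In particular, given enough samples, it finds an accurate subspace for every component of a balanced mixture of $k$ log-concave laws. The time is polynomial in $k$, $n$ and $d$, and no separation between components is required.

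## 4. Some inflation is necessary

One might hope for dimension exactly $d$. With a list of polynomial size this is impossible, even with unlimited data and computation.

**Theorem 4.1.** *Let $n\ge8d$, $(1+n/d)^{n/2}\le1/(2\alpha)$ and $\alpha N\ge6$. Consider any procedure that returns at most $k$ subspaces of dimension at most $n/8$. Suppose that, for all centered Gaussian inliers and all outliers, with probability at least $1/2$ one of these subspaces has $R(W)\le\frac32R_d$. Then*
$$k\ge\tfrac38\,e^{(n-2)d/360}.$$

For small $\alpha$, take $d=\lceil\log^2L\rceil$ and $n=\lfloor L/(2\log L)\rfloor$. The bound becomes $e^{cL\log L}$, which exceeds every power of $1/\alpha$. Polynomial lists therefore require inflation at least $L^{1-o(1)}$. Theorem 3.3 achieves $L^{O(\log L)}$, and we do not close this remaining gap.

## 5. Comparisons with other works

We group earlier results by what they assume about the data.

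*Worst-case data.* The threshold $d/n$ is due to Hardt and Moitra [13]. Lerman and Zhang [18] study the transition of Tyler's estimator at the same point. Bhaskara and Kumar [4] give bicriteria algorithms for PCA with outliers and show that constant inflation is hard under the small set expansion hypothesis. Deshpande and Pratap [8] assume that the inliers account for a noticeable share of the total error, which arbitrary outliers can prevent.

*Random outliers.* Soltanolkotabi and Candès [22] use self-expression to detect a large number of uniformly random outliers. Bhaskara, Chen, Perreault and Vijayaraghavan [3] reach $\alpha\gtrsim(d/n)^\ell$ in time $n^{O(\ell)}$. They require randomly perturbed outliers and inverse-polynomially small noise. For constant $d$ one can search over tuples of points, as in [17], but the cost is exponential in $d$.

*Random inliers and arbitrary outliers.* This is our setting, and the closest results are those of Raghavendra and Yau [21] and Bakshi and Kothari [2]. Both take $\Sigma$ to be a projector. In fixed polynomial time, [2] attains Frobenius error $O(1/\alpha)$, which is informative only for $d\gg\alpha^{-2}$. Small error costs time $n^{\mathrm{poly}(1/\alpha)}$, as does the covariance estimator of Ivkov and Kothari [16]. The polynomial-time estimator of [9] has relative Frobenius error $\mathrm{poly}(1/\alpha)$.

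For constant $\alpha$, several of these results are stronger than ours because they need no inflation. To our knowledge, no earlier algorithm combines polynomial time with a loss subpolynomial in $1/\alpha$, even for noiseless Gaussian inliers.

*Borrowed ideas.* The following ingredients come from earlier work.

- The analysis through affinity and discoveries comes from [22, 23], where self-regression with data-driven penalties also appears.
- Thresholding correlations is used for subspace clustering in [14].
- The matrix $M^{-1}$ is a regularized M-estimator of scatter in the sense of Maronna [19]. It is related to Forster's position [12] and to ridge leverage scores [1]. That few pairs are strongly correlated in such a position is also exploited in [11].
- Overlapping branches, controlled by a power of their sizes, come from the multifilter of [10].
- Doubly exponential densities appear in Indyk's $\ell_\infty$ nearest neighbor structure [15].

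## 6. Discussion and open problems

We have shown that the PCA of a regular minority can be list-decoded in fully polynomial time, with only subpolynomial losses in $1/\alpha$. Several questions remain.

- Is polylogarithmic inflation possible in polynomial time? Our method needs about $\log L$ levels, and each costs a power of $L$.
- When $d$ is much larger than $\log(1/\alpha)$, Theorem 4.1 says nothing. Constant inflation may be possible there.
- Case 1 of Theorem 3.3 uses about $1/\alpha$ inliers per ambient dimension, because up to $4/\alpha$ pivots can each remove some inliers. We do not know whether efficient algorithms need this many.

## Supplement: Proofs

### A.1. Self-regression

Write $v_i=My_i/\omega_i$, so that $s_{ij}=|\langle v_i,y_j\rangle|/\omega_j$. Note that $0\prec M\preceq I$.

**Lemma A.1.** *Algorithm 1 doubles $w_j$ at most $\log_2(2+2\|y_j\|^2/\sigma^2)$ times. At termination:*

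1. *$\dim W_T\le4r$ and $I-P_{W_T}\preceq2M$;*
2. *$\|v_i\|\le1$ and $|D_0(i)|\le|T|/2$ for every $i\in T$.*

*Proof.* Initially $w_j\omega_j^2\le r/|T|$, since $c_j\le\|y_j\|^2$. Increasing a weight can only decrease $M$, and hence each $\omega_j$. So $w_j\omega_j^2\le2r/|T|$ at all times. As $\omega_j\ge\sigma$, the bound on the number of doublings follows.

Next,
$$\operatorname{tr}(I-M)=\operatorname{tr}\big(M(M^{-1}-I)\big)=\sum_{j\in T}w_jc_j\le2r.$$
Thus at most $4r$ eigenvalues of $M$ are at most $1/2$. The inequality $I-P_{W_T}\preceq2M$ holds in an eigenbasis of $M$.

Finally,
$$\|v_i\|^2+\sum_{j\in T}w_j\langle v_i,y_j\rangle^2=v_i^TM^{-1}v_i=c_i/\omega_i^2\le1.$$
This gives $\|v_i\|\le1$. At termination $w_j\ge r/(|T|\omega_j^2)$, so it also gives $\sum_js_{ij}^2\le|T|/r$. Hence $|D_0(i)|\le|T|/(r\theta_0^2)=|T|/B^{10}$. ∎

### A.2. Proof of Theorem 3.1

Throughout stage $\ell$ of step 2, every $i\in T$ has $|D_{\ell-1}(i)\cap U|\le p_{\ell-1}|T|$. For $\ell=1$ this is Lemma A.1. For $\ell>1$ it is the stopping rule of the previous stage, since $U$ only shrinks. So a child $T'$ created at level $\ell$ has
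$$|T'|\le p_{\ell-1}|T|\le|T|/2. \tag{A.1}$$

Its pivot removes more than $p_\ell|T|$ points from $U$, and $p_{\ell-1}^{1+\gamma}\le p_\ell$. Therefore $|T'|^{1+\gamma}$ is at most $|T|^\gamma$ times the number of points removed. The removed sets are disjoint and $p_\ell\ge\alpha/4$, so
$$\sum_{T'\text{ child of }T}|T'|^{1+\gamma}\le|T|^{1+\gamma},\qquad\text{and $T$ has at most }4/\alpha\text{ pivots}. \tag{A.2}$$

By induction, each generation of sets satisfies $\sum|T|^{1+\gamma}\le N^{1+\gamma}$. It thus contains at most $(2/\alpha)^{1+\gamma}$ sets of size at least $\alpha N/2$. By (A.1), at most $L$ generations are processed. The bounds on dimension and cost follow from Lemma A.1. ∎

### A.3. From directions to norms

**Lemma A.2.** *Let $A$ be any $n\times n$ matrix and let $t^2=\operatorname{tr}(A\Sigma A^T)$.*

1. *Under the spread condition, at most $8\eta m$ inliers have $\|Ax_j\|<t/(8B)$.*
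2. *Under the tail condition, at most $2\eta m$ inliers have $\|Ax_j\|>8Bt$.*

*Proof.* Let $v=A^Tg$ with $g$ standard Gaussian. Then $\langle v,x_j\rangle\sim\mathcal N(0,\|Ax_j\|^2)$. Also $\mathbb E\|v\|_\Sigma^2=t^2$ and $\mathbb E\|v\|_\Sigma^4\le3t^4$.

Suppose $\|Ax_j\|<t/(8B)$. The Paley–Zygmund inequality gives $\mathbb P\{\|v\|_\Sigma\ge t/2\}\ge3/16$. Chebyshev's inequality gives $\mathbb P\{|\langle v,x_j\rangle|\ge t/(2B)\}\le1/16$. So $|\langle v,x_j\rangle|<\|v\|_\Sigma/B$ with probability at least $1/8$. Averaging the spread condition over $v$ proves part 1.

Suppose $\|Ax_j\|>8Bt$. Each of the events $\|v\|_\Sigma\le2t$ and $|\langle v,x_j\rangle|\ge\|Ax_j\|/4$ has probability at least $3/4$. So $|\langle v,x_j\rangle|>B\|v\|_\Sigma$ with probability at least $1/2$. Averaging the tail condition proves part 2. ∎

The lemma holds for all $A$ at once, so $A$ may depend on the data.

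### A.4. Proof of Theorem 3.2

Fix a processed set $T$, and let $M$ be its matrix when Algorithm 1 terminates. Define
$$t^2=\operatorname{tr}(M\Sigma),\qquad\tau^2=\sigma^2+t^2,\qquad\varphi=\|M^{1/2}\Sigma M^{1/2}\|_F.$$
Call $T$ *flat* if $\varphi\le\delta\tau^2$.

**Lemma A.3.** *If $T$ is flat, then $W_T$ obeys (3.1).*

*Proof.* Let $\Sigma'$ be the part of $\Sigma$ on its top $d$ eigenvectors, and let $h=\operatorname{tr}(M\Sigma')$. The matrix $M^{1/2}\Sigma'M^{1/2}$ has rank at most $d$ and lies between $0$ and $M^{1/2}\Sigma M^{1/2}$. Hence
$$h\le\sqrt d\,\varphi\le\frac\varepsilon3\tau^2\le\frac\varepsilon3(\sigma^2+h+R_d).$$
As $\varepsilon\le1$, this gives $h\le\frac\varepsilon2(\sigma^2+R_d)$. By Lemma A.1, $R(W_T)\le2h+R_d$. ∎

Call an inlier $j\in T$ *typical* if
$$\|z_j\|\le B\sigma\qquad\text{and}\qquad t/(8B)\le\|M^{1/2}x_j\|\le8Bt.$$
By Lemma A.2 and the remainder condition, at most $11\eta m$ inliers in $T$ are not typical.

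For typical $j$ we have $\omega_j\le\sigma+8Bt+B\sigma\le10B\tau$. Since $\sigma\le\omega_j$, we also have $t\le8B(\omega_j+B\sigma)\le16B^2\omega_j$, so that $\tau\le17B^2\omega_j$. As $B\ge300$,
$$\tau/B^3\le\omega_j\le B^2\tau. \tag{A.3}$$

Define the *affinity* of any $i\in T$ as $a_i=\|v_i\|_\Sigma/\tau$.

**Lemma A.4** (Affinity dichotomy). *Let $i\in T$ and $0\le\ell\le J$.*

1. *If $a_i\le\theta_\ell/B^5$, then $D_\ell(i)$ contains at most $2\alpha\eta m$ typical inliers.*
2. *If $a_i\ge B^4\theta_\ell$, then $D_\ell(i)$ misses at most $2\eta m$ typical inliers.*

*Proof.* Since $\|v_i\|\le1$, the remainder condition shows that all but $\alpha\eta m$ inliers satisfy
$$|\langle v_i,z_j\rangle|\le B\sigma/\sqrt r\le\theta_\ell\tau/B^4.$$
Let $j$ be a typical inlier with this property.

In case 1, if $j\in D_\ell(i)$, then (A.3) gives
$$|\langle v_i,x_j\rangle|\ge\theta_\ell\tau(B^{-3}-B^{-4})>\theta_\ell\tau B^{-4}\ge B\|v_i\|_\Sigma.$$
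The tail condition allows at most $\alpha\eta m$ such $j$.

In case 2, if $j\notin D_\ell(i)$, then (A.3) gives
$$|\langle v_i,x_j\rangle|<\theta_\ell\tau(B^2+B^{-4})\le B^3\theta_\ell\tau\le\|v_i\|_\Sigma/B.$$
The spread condition allows at most $\eta m$ such $j$. ∎

**Lemma A.5.** *If $T$ contains at least $3m/4$ inliers and is not flat, then some $i^\star\in T$ has $a_{i^\star}\ge B^4\theta_J$.*

*Proof.* Let $A=\Sigma^{1/2}M$. Then $\operatorname{tr}(A\Sigma A^T)=\varphi^2$ and $\|A\|_F^2=\operatorname{tr}(M^2\Sigma)\le\tau^2$.

Apply part 1 of Lemma A.2 to the $x_j$. Apply part 2 to the $z_j$, with $(\sigma^2/r)I$ in place of $\Sigma$. All but $10\eta m$ inliers then satisfy both
$$\|Ax_j\|\ge\frac{\varphi}{8B}>\frac{\delta\tau^2}{8B}\qquad\text{and}\qquad\|Az_j\|\le\frac{8B\sigma\tau}{\sqrt r}\le\frac{8\theta_0\tau^2}{B^4}\le\frac{\delta\tau^2}{16B}.$$
Since $21\eta<3/4$, some typical inlier $i^\star$ satisfies both. By (A.3),
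$$a_{i^\star}=\frac{\|Ay_{i^\star}\|}{\omega_{i^\star}\tau}\ge\frac{\delta}{16B^3}\ge\frac\delta{B^4}=B^4\theta_J.\qquad∎$$

**Lemma A.6.** *If $T$ contains at least $3m/4$ inliers and is not flat, then some child of $T$ contains all but $21\eta m$ of the inliers in $T$.*

*Proof.* Call a pivot $i$ of level $\ell$ *weak* if $a_i\le\theta_\ell/B^5$, and *strong* otherwise. By (A.2) and part 1 of Lemma A.4, all the weak pivots together remove at most $8\eta m$ typical inliers from $U$.

Suppose there is no strong pivot. Take $i^\star$ from Lemma A.5. By part 2 of Lemma A.4, at the end of stage $J$,
$$|D_J(i^\star)\cap U|\ge\tfrac34m-(11+8+2)\eta m>\tfrac14m\ge p_J|T|.$$
This contradicts the stopping rule.

So there is a first strong pivot $i$, say of level $\ell$. It has $a_i>\theta_\ell/B^5=B^4\theta_{\ell-1}$. Among the inliers in $T$, its child $D_{\ell-1}(i)\cap U$ can miss only:

- the atypical ones, at most $11\eta m$;
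- the typical ones removed by earlier pivots, at most $8\eta m$;
- the typical ones outside $D_{\ell-1}(i)$, at most $2\eta m$. ∎

We can now prove the theorem. Suppose no processed set is flat. Start from $\{1,\dots,N\}$ and apply Lemma A.6 repeatedly. After $g\le L$ steps we reach a set with at least $(1-21\eta g)m\ge3m/4$ inliers. This set is large enough to be processed, so the descent continues.

After $L$ steps, (A.1) bounds its size by $2^{-L}N\le m/4$, a contradiction. Hence some processed set is flat, and Lemma A.3 finishes the proof. ∎

### A.5. Proof of Theorem 3.3

Let $D=n$ in case 1, and $D=\min\{n,\,d+\lceil r/\alpha\rceil\}$ in case 2. In both cases $m\ge C'DL^2/\alpha$, where $C'$ is large when $C$ is.

Let $H$ be the span of the top $D$ eigenvectors of $\Sigma$. Put $x=P_Hy$, $z=y-x$ and $\Sigma_H=P_H\Sigma P_H$. Since $\langle v,x\rangle=\langle P_Hv,y\rangle$, the law of $x$ is $\kappa$-regular with second moment matrix $\Sigma_H$. We verify the three conditions for $\Sigma_H$. Write $\mathbb P_m$ for the empirical measure of the inliers.

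*Spread and tail.* We use the relative Vapnik–Chervonenkis inequality [5, Section 5.1]. For a class of VC dimension at most $V\le m$, with probability at least $1-4e^{-u}$, every set $E$ in the class obeys
$$\mathbb P_m(E)\le2\,\mathbb P(E)+\frac{4\big(V\log(2em/V)+u\big)}m.$$
The subsets of $H$ of the form $\{|\langle v,x\rangle|<a\}$ or $\{|\langle v,x\rangle|>a\}$ have VC dimension $O(D)$. Take $u=3dL$. For large $C'$, the last term is at most $\alpha\eta/2$.

By Definition 1.1 and the choice of $B$, the sets in the spread condition have probability at most $\eta/4$. Those in the tail condition have probability at most $\alpha\eta/4$. Both conditions follow.

*Remainder.* If $D=n$, then $z=0$ and there is nothing to check. Otherwise we are in case 2, so
$$\mathbb E\|z\|^2\le R_d\le\sigma^2,\qquad\lambda_{D+1}\le\frac{R_d}{D-d}\le\frac{\alpha\sigma^2}r.$$

Markov's inequality gives $\mathbb P\{\|z\|>B\sigma\}\le B^{-2}\le\eta/2$. By Hoeffding's inequality, the first half of the remainder condition fails with probability at most $e^{-m\eta^2/2}$.

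For the second half, let $\psi(s)=\min\{1,\,rs^2/(B\sigma)^2\}$. This function dominates the indicator of $|s|>B\sigma/\sqrt r$, and it is Lipschitz with constant $2\sqrt r/(B\sigma)$. For $\|v\|\le1$,
$$\mathbb E\,\psi(\langle v,z\rangle)\le\frac{r\lambda_{D+1}}{(B\sigma)^2}\le\frac{\alpha}{B^2}\le\frac{\alpha\eta}3.$$
Symmetrization and contraction, with independent random signs $\xi_j$, give
$$\mathbb E\sup_{\|v\|\le1}(\mathbb P_m-\mathbb P)\,\psi(\langle v,z\rangle)\le\frac{4\sqrt r}{B\sigma m}\,\mathbb E\Big\|\sum_{j\in\mathcal I}\xi_jz_j\Big\|\le\frac4B\sqrt{\frac rm}\le\frac{\alpha\eta}3.$$
The last step uses $m\ge144r/\alpha^2$ and $B\ge1/\eta$. By the bounded differences inequality, the supremum exceeds $2\alpha\eta/3$ with probability at most $e^{-2m\alpha^2\eta^2/9}$. Outside this event the second half holds.

*Conclusion.* Since $m\alpha^2\ge r\ge dB^{26}$, each of the last two failure probabilities is at most $e^{-3dL}$. The total failure probability is at most $6e^{-3dL}\le\alpha^{2d}$.

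Theorem 3.2, applied to $\Sigma_H$, gives a listed $W$ with
$$\operatorname{tr}\big((I-P_W)\Sigma_H\big)\le(1+\varepsilon)\sum_{d<k\le D}\lambda_k+\varepsilon\sigma^2.$$
The matrix $\Sigma-\Sigma_H$ adds at most $\sum_{k>D}\lambda_k$ to the risk. This proves (3.1). ∎

### A.6. Proof of Theorem 4.1

Let $S$ be a uniformly random $d$-dimensional subspace, and put $\Sigma_S=I+(n/d)P_S$. Let $f_S$ and $f_0$ be the densities of $\mathcal N(0,\Sigma_S)$ and $\mathcal N(0,(1+n/d)I)$. Since $I\preceq\Sigma_S\preceq(1+n/d)I$,
$$f_S\le(1+n/d)^{n/2}f_0\le f_0/(2\alpha).$$
Hence $f_0=2\alpha f_S+(1-2\alpha)g_S$ for some density $g_S$.

Draw the data from this mixture, and regard the draws from $f_S$ as the inliers. By the Chernoff bound there are at least $\alpha N$ of them with probability at least $1-e^{-\alpha N/4}\ge3/4$. So the procedure succeeds with probability at least $3/8$. On the other hand, the data have density $f_0$ whatever $S$ is, so the list is independent of $S$.

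Fix $W$ with $\dim W\le n/8$, and let $F=\|P_WP_S\|_F$. We have $R_d\le n$ and
$$R(W)\ge\tfrac{15}8n-\tfrac ndF^2.$$
Success for $W$ therefore requires $F^2\ge3d/8$, whereas $\mathbb EF^2\le d/8$.

Write $S=OS_0$, with $S_0$ fixed and $O$ Haar distributed on $SO(n)$. Then $F$ is a 1-Lipschitz function of $O$ in the Frobenius norm. Such functions obey $\mathbb P\{F\ge\mathbb EF+s\}\le e^{-(n-2)s^2/24}$ [20, Theorem 5.17].

Take $s=(\sqrt3-1)\sqrt{d/8}$, so that $s^2\ge d/15$. Each listed subspace then succeeds with probability at most $e^{-(n-2)d/360}$. A union bound gives $ke^{-(n-2)d/360}\ge3/8$. ∎
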